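# Two Outputs Make the Cost of Distributed Action Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents who cannot communicate each select a control from a finite list, and the output of a shared system must equal the corresponding entry of a target matrix. For bilinear input-output mappings with one scalar output, Wong and Baillieul expressed the least average control energy through singular values. They left vector-valued outputs open. This paper shows that, unless P = NP, no efficiently computable formula exists for two outputs. The example is one fixed four-state system with piecewise constant gains. It passes in three stages from the Brockett-Heisenberg system to a multiplier, and its controls have zero mean on each stage. For this system, singular values determine the cost within a factor of two, but approximating it within some constant factor greater than one is NP-hard. When a target is repeated along the diagonal and rescaled, the normalized cost converges, and no algorithm computes the limit to arbitrary accuracy. If the system is part of the input, approximation within a nearly exponential factor is NP-hard, even for targets known to be realizable.

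## I. INTRODUCTION

Wong [1] and Wong and Baillieul [2] introduced *control communication complexity* to study agents who steer one system toward a goal that depends on all of their private choices. The benchmark in this theory is the energy needed when the agents exchange no information, since the value of communication is measured against it. In [3] this benchmark was determined for bounded bilinear input-output mappings with a scalar output. If the mapping has a regular matrix representation $F$ of sufficient rank, an $m$-by-$n$ target matrix $H$ costs

$$\frac{2}{\sqrt{mn}}\sum_k \frac{\sigma_k(H)}{\sigma_k(F)}, \tag{1.1}$$

where $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

One of the motivating problems in [3] is the positioning of mobile sensors by two users. A position in the plane already has two coordinates, so (1.1) does not apply, and [3] sets vector-valued outputs aside as a harder problem. Guo, Wong and Liu [4] solved the minimum energy problem with vector targets for linear systems, where only targets with an additive structure are realizable. We know of no corresponding result for bilinear systems.

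We show that the obstacle is intrinsic and appears with the second output. Section III defines a single time-varying system $\Sigma$, assembled from the two prototypes in [3], whose controls have zero mean on each of three stages. The results are as follows.

1. For $\Sigma$, an analogue of (1.1) is a lower bound that is always correct within a factor of two. It is NP-hard to distinguish targets that attain this bound from targets that exceed it by a fixed small percentage (Theorem 4.1).
2. For $\Sigma$, the limiting normalized cost of a repeated target cannot be computed to arbitrary accuracy by any algorithm (Theorem 5.1).
3. If a finite dimensional two-output system is given along with the target, it is NP-hard to approximate the cost within $2^{\ell^{1-\epsilon}}$, where $\ell$ is the input length and $\epsilon>0$ is fixed (Theorem 6.1).

Intractability in decentralized control has a long history; see Papadimitriou and Tsitsiklis [5]. In such results the combinatorial structure is usually placed in the system or in the cost function. In the first two results above both are fixed. Moreover, the cost is invariant under orthogonal transformations of the rows and columns of the target. A discrete problem must therefore be encoded in just two matrices, with no preferred basis, and the encoding must survive a constant relative error in the energy.

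Several ingredients come from elsewhere. Packing many matrices into a pair goes back to Gelfand and Ponomarev [6]. Isotropic subspaces were studied as an analogue of independent sets in [7]. Controlling approximately commuting matrices with a bounded number of generators is the idea behind quantum expanders [8]. The undecidability comes from the theorem MIP\* = RE [9]. We pass from games to graphs by the construction of [10], whose gap-preserving version is due to [11]. The third result borrows the use of simultaneous constraints on a matrix and its inverse [12], and on numbers and their reciprocals [13]. The main new step is Proposition 4.1, which shows that nearly optimal controls for $\Sigma$ must solve an isotropic subspace problem.

Section II gives the model, and Section III introduces $\Sigma$ and its matrix representation. The three results are proved in Sections IV, V and VI. Section VII concludes, and two auxiliary facts are proved in the appendices.

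## II. THE BASIC MODEL

Alice and Bob apply controls $u$ and $v$ from a closed subspace $\mathcal L$ of $L^2[0,T]$. The two terminal outputs are bounded bilinear forms $F_1(u,v)$ and $F_2(u,v)$. A *target* is a pair $H=(H_1,H_2)$ of real $m$-by-$n$ matrices.

**Definition 2.1.** A *single round protocol* realizing $H$ consists of controls $u_1,\dots,u_m,v_1,\dots,v_n\in\mathcal L$ such that $F_s(u_i,v_j)=(H_s)_{ij}$ for all $s,i,j$. The cost $\hat C(H)$ is the infimum, over such protocols, of

$$\frac1m\sum_i\int_0^T u_i^2\,dt+\frac1n\sum_j\int_0^T v_j^2\,dt .$$

This is the cost used in [3]. We also use the *total energy*

$$E=\frac12\Big(\sum_i\int_0^T u_i^2\,dt+\sum_j\int_0^T v_j^2\,dt\Big).$$

Replacing all $u_i,v_j$ by $cu_i,v_j/c$ preserves the outputs. Optimizing over $c$ gives

$$\hat C(H)=\frac{2}{\sqrt{mn}}\inf E. \tag{2.1}$$

**Definition 2.2.** The *$d$-fold repetition* of $H$ is $H^{(d)}=(H_1\otimes I_d,\ d\,H_2\otimes I_d)$.

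In $H^{(d)}$ each agent also chooses one of $d$ labels, and the outputs vanish unless the labels agree. For the system below, the factor $d$ keeps the energies needed for the two outputs of the same order.

Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_1$ is the sum of the singular values. We often use $\|XY^T\|_1\le\|X\|\,\|Y\|$. The semidefinite order is written $\preceq$. Projections are orthogonal, and constants in $O(\cdot)$ are absolute.

## III. A SYSTEM WITH TWO BILINEAR OUTPUTS

Divide $[0,3]$ into three *stages* of unit length, and let $\alpha(t)$ equal $1$, $1/2$ and $0$ on them, in that order. The system $\Sigma$ starts at the origin and obeys

$$\dot x=u,\qquad \dot y=v,\qquad \dot z_1=\pi\alpha(t)\,(vx-uy),\qquad \dot z_2=(1-\alpha(t))\,uv. \tag{3.1}$$

Its outputs are $z_1(3)$ and $z_2(3)$. The space $\mathcal L$ consists of all square integrable controls with zero mean on each stage. The first stage is the Brockett-Heisenberg system, with $\pi$ as a normalization. The third is a multiplier, and the second runs both at half gain.

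Expand the controls on each stage in the orthonormal functions $\sqrt2\cos2\pi kt$, $\sqrt2\sin2\pi kt$, $k\ge1$. By direct integration, the form $\pi\int(vx-uy)\,dt$ over one stage is block diagonal, with block $\frac1k\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ at frequency $k$.

Give the two modes of frequency $k$ the indices $4k-3,4k-2$ in stage one, and $4k-1,4k$ in stage two. Let row $i$ of $U$ list these coefficients of $u_i$, with the stage two coefficients divided by $\sqrt2$. Let row $i$ of $U'$ list its stage three coefficients. Define $V,V'$ in the same way for Bob. We need three commuting matrices:

- $W=\operatorname{diag}(w_j)$, where $w_j=\lceil j/4\rceil$ is the frequency of mode $j$;
- $K$, block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$;
- $S$, the coordinate projection onto the modes of stage two.

Put $Y=[US\ \ U']$ and $Z=[VS\ \ V']$. The protocol realizes $H$ exactly when

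$$H_1=UW^{-1}KV^T,\qquad H_2=YZ^T. \tag{3.2}$$

Its total energy is $E=E_1+E_2$, where

$$E_1=\tfrac12(\|U\|^2+\|V\|^2),\qquad E_2=\tfrac12(\|Y\|^2+\|Z\|^2). \tag{3.3}$$

Define

$$B(H)=\sum_j\lceil j/4\rceil\,\sigma_j(H_1)+\|H_2\|_1,\qquad \beta(H)=\frac{2}{\sqrt{mn}}B(H).$$

**Proposition 3.1.** *For the system $\Sigma$, every target is realizable and $\beta(H)\le\hat C(H)\le2\beta(H)$.*

*Proof:* Put $X=UW^{-1/2}$ and $\tilde X=VK^TW^{-1/2}$, so that $H_1=X\tilde X^T$. Let the subscript $>r$ select the columns after the $r$-th, and set

$$t_r=\tfrac12(\|X_{>r}\|^2+\|\tilde X_{>r}\|^2),\qquad s_r=\sum_{j>r}\sigma_j(H_1).$$

The matrix $X_{>r}\tilde X_{>r}^T$ differs from $H_1$ by a matrix of rank at most $r$. The Eckart-Young-Mirsky theorem therefore gives $t_r\ge\|X_{>r}\tilde X_{>r}^T\|_1\ge s_r$. Since $w_j$ counts the nonnegative multiples of four below $j$,

$$E_1-\sum_jw_j\sigma_j(H_1)=\sum_{r=0,4,8,\dots}(t_r-s_r)\ \ge 0. \tag{3.4}$$

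Also $E_2\ge\|H_2\|_1$. This proves the lower bound.

For the upper bound, leave stage two unused. Assigning the singular vectors of $H_1$ in order to the modes of stage one, as in [3], realizes $H_1$ with total energy $\sum_j\lceil j/2\rceil\sigma_j(H_1)$. Stage three similarly realizes $H_2$ with total energy $\|H_2\|_1$. The sum is at most $2B(H)$. ∎

For $m=n=1$ the two bounds in this proof coincide. Agents who know each other's choices thus pay $\frac2{mn}\sum_{i,j}(|(H_1)_{ij}|+|(H_2)_{ij}|)$ on average. The difficulty established below comes entirely from acting without that information.

## IV. SINGLE ROUND PROTOCOLS: HARDNESS OF MINIMUM ENERGY CONTROL

The first main result is the following.

**Theorem 4.1.** *There is a constant $\epsilon_0>0$ such that, for the system $\Sigma$ and square targets with rational entries, it is NP-hard to distinguish between*

$$\hat C(H)=\beta(H)\qquad\text{and}\qquad \hat C(H)\ge(1+\epsilon_0)\beta(H).$$

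*Unless P = NP, no polynomial time algorithm approximates $\hat C$ within a factor smaller than $1+\epsilon_0$.*

To attain $\beta(H)$, the agents must send half of the directions of $H_1$ through stage two. Where singular values are repeated, they may choose which half. Stage two also feeds the second output, and $H_2$ limits what it may contribute there. We first describe this choice precisely, and then encode a graph in it.

Fix the following data:

- an integer $\Lambda\ge2$ and a positive integer $N$ divisible by four;
- a skew-symmetric orthogonal matrix $K_N$ of order $N$;
- a symmetric matrix $A$ of order $6N$, with operator norm at most $1/2$, whose six diagonal blocks of order $N$ vanish.

Put $n=(\Lambda+6)N$, $K_n=I_{\Lambda+6}\otimes K_N$, $h_b=(7-b)^2$, and

$$D=\operatorname{diag}(h_0I_{\Lambda N},\,h_1I_N,\dots,h_6I_N).$$

Block $b$ of $D$ ends at index $r_b=(\Lambda+b)N$, for $0\le b\le6$. We divide the first $n$ modes into blocks in the same way. For $b\ge1$, the corresponding block $S_b$ of $S$ has rank $N/2$. The target is

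$$H_1=DK_n,\qquad H_2=\frac n4\,D^{1/2}\begin{bmatrix}I_{\Lambda N}&0\\0&(I+A)^{-1}\end{bmatrix}D^{1/2}. \tag{4.1}$$

Then $\sigma_j(H_1)=D_{jj}$, the matrix $H_2$ is positive definite, and

$$B(H)=\sum_{j\le n} w_jD_{jj}+\operatorname{tr}H_2=O(\Lambda^2N^2). \tag{4.2}$$

Call $P=\operatorname{diag}(P_1,\dots,P_6)$ *balanced* if each $P_b$ is a projection of rank $N/2$ in $\mathbb R^N$.

**Proposition 4.1.** *Let $H$ be the target (4.1) for the system $\Sigma$.*

*(a) If some balanced $P$, with blocks commuting with $K_N$, satisfies $PAP=0$, then $\hat C(H)=\beta(H)$.*

*(b) If $\hat C(H)<(1+\Lambda^{-6})\beta(H)$, then some balanced $P$ satisfies $\|PAP\|^2=O(N/\sqrt\Lambda)$.*

*Proof:* Let $M=(I+A)^{1/2}$. For any projection $P$, the nonzero eigenvalues of $MPM$ are those of $PM^2P$. They are thus the numbers $1+\lambda_i$, where the $\lambda_i$ are the eigenvalues of $PAP$ on the range of $P$.

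(a) Here $MPM\preceq I$, that is, $P\preceq(I+A)^{-1}$. The range and kernel of $P_b$ are invariant under $K_N$. Each has dimension $N/2$ and an orthonormal basis in which $K_N$ has the standard form $K$. Hence there is an orthogonal $\Theta=\operatorname{diag}(\Theta_0,\dots,\Theta_6)$ with

$$\Theta K\Theta^T=K_n,\qquad \Theta_bS_b\Theta_b^T=P_b\quad(1\le b\le6).$$

Use only the first $n$ modes, and take $U=V=D^{1/2}\Theta W^{1/2}$. Since $D$ commutes with $\Theta$ and $K_n$, the first output is $H_1$ and $E_1=\sum_jw_jD_{jj}$. As $w_j\le n/4$ for $j\le n$,

$$USU^T\preceq\frac n4D^{1/2}\operatorname{diag}(I,P)D^{1/2}\preceq H_2 .$$

Choose $U'=V'$ with $U'U'^T=H_2-USU^T$. Then the second output is $H_2$ and $E_2=\operatorname{tr}H_2$. Thus $E=B(H)$.

(b) Take a protocol with $E<(1+\Lambda^{-6})B(H)$. By (4.2), the nonnegative quantities (3.4) and $E_2-\operatorname{tr}H_2$ are both $O(N^2/\Lambda^4)$. We keep the notation of Proposition 3.1, but replace $\tilde X$ by $K_n\tilde X$. This preserves every $t_r$ and gives $X\tilde X^T=D$.

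*Step 1: the excess is small at the end of each block.* Fix $r=r_b$ with $0\le b\le6$, and put $l=\lceil N/\Lambda^2\rceil$. The numbers $r,r-4,\dots,r-4(l-1)$ are nonnegative multiples of four. By (3.4), one of them, say $r'$, satisfies $t_{r'}-s_{r'}=O(N/\Lambda^2)$. We have $t_r\le t_{r'}$ and $s_{r'}-s_r\le49\cdot4(l-1)$. Therefore

$$t_r-s_r=O(N/\Lambda^2). \tag{4.3}$$

In particular $t_r=O(N)$, so $X_{>r}$ has norm $O(\sqrt N)$.

*Step 2: each block of modes serves its own block of rows.* Let $\Pi$ be a projection of rank $n-r$ that annihilates the first $r$ columns of $X$, and write $\Pi^\perp=I-\Pi$. Then $\Pi D=\Pi X_{>r}\tilde X_{>r}^T$. Taking traces gives

$$2(t_r-\operatorname{tr}\Pi D)=\|\Pi(X_{>r}-\tilde X_{>r})\|^2+\|\Pi^\perp X_{>r}\|^2+\|\Pi^\perp\tilde X_{>r}\|^2. \tag{4.4}$$

Let $\Pi^*$ project onto the last $n-r$ coordinates. As $\Pi$ and $\Pi^*$ have equal rank,

$$\sum_{j\le r}\Pi_{jj}=\sum_{j>r}(1-\Pi_{jj})=\tfrac12\|\Pi-\Pi^*\|^2 .$$

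For $b<6$ the diagonal of $D$ drops by at least one after position $r$, and for $b=6$ both projections vanish. In either case

$$2(\operatorname{tr}\Pi D-s_r)\ge\|\Pi-\Pi^*\|^2. \tag{4.5}$$

Add (4.4) and (4.5) and use (4.3). All four norms on their right-hand sides are $O(\sqrt N/\Lambda)$, and hence so is $\|X_{>r}-\tilde X_{>r}\|$. Now write

$$X_{>r}X_{>r}^T-\Pi^*D=\Pi^\perp X_{>r}X_{>r}^T+\Pi X_{>r}(X_{>r}-\tilde X_{>r})^T+(\Pi-\Pi^*)D .$$

Each term on the right has $\|\cdot\|_1$-norm $O(N/\Lambda)$. For the last term this uses $\operatorname{rank}(\Pi-\Pi^*)\le12N$.

For $1\le b\le6$, let $X_{[b]}$ consist of the columns of $X$ in block $b$, and let $\Pi_b$ project onto the coordinates in block $b$. Subtracting the estimates at $r_{b-1}$ and $r_b$ yields

$$\|X_{[b]}X_{[b]}^T-h_b\Pi_b\|_1=O(N/\Lambda). \tag{4.6}$$

*Step 3: construction of $P$.* By (4.6), the rows of $X_{[b]}$ outside block $b$ have total squared norm $O(N/\Lambda)$. The remaining rows form a square matrix whose singular values satisfy

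$$\sum_i(\sigma_i-\sqrt{h_b})^2\le\sum_i|\sigma_i^2-h_b|=O(N/\Lambda).$$

This square matrix is therefore within $O(\sqrt{N/\Lambda})$ of $\sqrt{h_b}\,\Theta_b$ for some orthogonal $\Theta_b$. Put $P_b=\Theta_bS_b\Theta_b^T$. Then $P$ is balanced, and

$$\Big\|\sum_{b=1}^6X_{[b]}S_bX_{[b]}^T-D^{1/2}\operatorname{diag}(0,P)D^{1/2}\Big\|_1=O(N/\sqrt\Lambda). \tag{4.7}$$

*Step 4: the second output.* We have $\|Y-Z\|^2=2(E_2-\operatorname{tr}H_2)=O(N^2/\Lambda^4)$ and $\|Y\|=O(\Lambda N)$. Consequently

$$\|YY^T-H_2\|_1\le\|Y\|\,\|Y-Z\|=O(N^2/\Lambda). \tag{4.8}$$

Since $w_j\ge\Lambda N/4$ for $j>r_0$,

$$YY^T\succeq USU^T=XWSX^T\succeq\frac{\Lambda N}4\sum_{b=1}^6X_{[b]}S_bX_{[b]}^T .$$

Divide by $\Lambda N/4$, multiply on both sides by $D^{-1/2}$, and restrict to the last $6N$ coordinates. By (4.1), (4.7) and (4.8),

$$P\preceq(1+6/\Lambda)(I+A)^{-1}+\mathcal E$$

for a symmetric $\mathcal E$ with $\|\mathcal E\|_1=O(N/\sqrt\Lambda)$. Thus $MPM-I\preceq(6/\Lambda)I+M\mathcal EM$. Taking the trace over the positive eigenspace of the left side gives

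$$\sum_i\max(\lambda_i,0)=O(N/\sqrt\Lambda).$$

The diagonal blocks of $A$ vanish, so $\sum_i\lambda_i=\operatorname{tr}PA=0$. Also $|\lambda_i|\le1/2$. Hence

$$\|PAP\|^2=\sum_i\lambda_i^2\le\tfrac12\sum_i|\lambda_i|=\sum_i\max(\lambda_i,0)=O(N/\sqrt\Lambda).\qquad∎$$

We now encode a graph in $A$. Let $G$ have $\nu\ge2$ vertices, with loops allowed. Write $(G_{ij})$ for its adjacency matrix, and let the integer $\Delta\ge1$ bound the row sums. For matrices of order $d$ put $\tau=\frac1d\operatorname{tr}$. Define

$$\delta_d(G)=\frac1\nu\min\Big\{\Big|\frac\nu2-\sum_i\tau(R_i)\Big|+\sum_{i,j}G_{ij}\,\tau(R_iR_j)\Big\}, \tag{4.9}$$

where $R_1,\dots,R_\nu$ range over projections in $\mathbb R^d$. Note that $\tau(R_iR_j)=\|R_iR_j\|^2/d$. In particular, $\delta_1(G)=0$ exactly when $G$ has an independent set of size $\nu/2$. Larger $d$ will be needed in Section V.

Let $\Omega=SL_2(\mathbb F_p)$ and $q=|\Omega|=p(p^2-1)$, where $p$ is the least odd prime with $2^{q/24}>\nu q$. Then $24$ divides $q$, and $q=O(\log\nu)$ by Bertrand's postulate. Put $g_1=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $g_2=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Selberg's theorem implies that the associated Cayley graphs are expanders [14, Section 4.4]. That is, there is a constant $\kappa$, independent of $p$, such that every $f:\Omega\to\mathbb R$ with mean $\bar f$ satisfies

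$$\sum_\omega(f(\omega)-\bar f)^2\le\kappa\sum_{s=1}^2\sum_\omega(f(g_s\omega)-f(\omega))^2. \tag{4.10}$$

**Lemma 4.1.** *In time polynomial in $\nu$ one can find $c_1,\dots,c_\nu:\Omega\to\{\pm1\}$ such that, whenever $i\ne j$ or $g\ne1$, we have $c_i(\omega)\ne c_j(\omega g)$ for at least $q/12$ elements $\omega$.*

The proof is in Appendix A.

Take $N=\nu q$ and index the coordinates by pairs $(i,\omega)$. Let $K_N=I_\nu\otimes K_q$, where $K_q$ has the standard form $K$. For $s=1,2$ let $L_s$ be the permutation matrix of $(i,\omega)\mapsto(i,g_s\omega)$. Let $L_3=\operatorname{diag}(c_i(\omega))$ and $\Gamma=\Delta^{-1}(G_{ij})\otimes I_q$. Define

$$A_G=\frac18\begin{bmatrix}
0&\Gamma&0&I&I&I\\
\Gamma&0&0&I&L_1&L_2\\
0&0&0&I&L_3&0\\
I&I&I&0&0&0\\
I&L_1^T&L_3&0&0&0\\
I&L_2^T&0&0&0&0
\end{bmatrix}. \tag{4.11}$$

This matrix is symmetric. Each block row of the bracketed matrix has at most four nonzero blocks, all contractions, so $A_G$ has operator norm at most $1/2$.

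**Proposition 4.2.** *Let $d\ge1$ and $A=A_G\otimes I_d$, with blocks of order $Nd$.*

*(a) If $\delta_d(G)=0$, then some balanced $P$, with blocks commuting with $K_N\otimes I_d$, satisfies $PAP=0$.*

*(b) Every balanced $P$ satisfies $\delta_d(G)=O\big(\Delta^2\|PAP\|^2/(Nd)\big)$.*

*Proof:* We omit the factor $I_d$ from $L_s$, $\Gamma$ and $K_N$.

(a) Take minimizers in (4.9) and put $R=\bigoplus_iI_q\otimes R_i$. This projection has rank $Nd/2$, commutes with $L_1,L_2,L_3,K_N$, and satisfies $R\Gamma R=0$. Take $P=\operatorname{diag}(R,R,R,I-R,I-R,I-R)$.

(b) Put $\rho=\|PAP\|$ and $R=P_1$. Two projections of half rank satisfy $\|P_a+P_b-I\|^2=2\|P_aP_b\|^2$. The identity blocks in (4.11) therefore show that $P_4,P_5,P_6$ are within $O(\rho)$ of $I-R$, and then that $P_2,P_3$ are within $O(\rho)$ of $R$. The other blocks give

$$\|R\Gamma R\|=O(\rho),\qquad\|RL_s(I-R)\|=O(\rho)\quad(s=1,2,3).$$

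Since $L_s$ is orthogonal, both $\|RL_s(I-R)\|^2$ and $\|(I-R)L_sR\|^2$ equal $\operatorname{tr}R-\|RL_sR\|^2$. Hence $\|RL_s-L_sR\|=O(\rho)$.

For fixed $i,j,g$, regard the $d$-by-$d$ block of $R$ at position $((i,\omega),(j,\omega g))$ as a function of $\omega$. Let $f_{ij}(g)$ be its mean, and form $\bar R$ by replacing every block with this mean. Conjugation by $L_1$ or $L_2$ translates these functions on the left. Summing (4.10) over all of their entries gives $\|R-\bar R\|=O(\rho)$. It follows that $\|L_3\bar R-\bar RL_3\|=O(\rho)$.

Let $Q=\bigoplus_iI_q\otimes f_{ii}(1)$, a symmetric matrix. By Lemma 4.1,

$$\|L_3\bar R-\bar RL_3\|^2=\sum_{i,j,g}\|f_{ij}(g)\|^2\sum_\omega\big(c_i(\omega)-c_j(\omega g)\big)^2\ge\tfrac13\|\bar R-Q\|^2 .$$

Thus $\|R-Q\|=O(\rho)$.

Let $R'$ be the spectral projection of $Q$ for $[1/2,\infty)$. It has the form $\bigoplus_iI_q\otimes R_i$. Among all projections $\Pi$ it minimizes $\|\Pi-Q\|^2=\|Q\|^2+\operatorname{tr}\Pi(I-2Q)$. Therefore $\|R-R'\|\le2\|R-Q\|=O(\rho)$.

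Any two projections satisfy $|\operatorname{tr}R-\operatorname{tr}R'|\le\|R-R'\|^2$, because $\operatorname{tr}RR'$ is at most the smaller trace. We conclude that

$$qd\,\Big|\frac\nu2-\sum_i\tau(R_i)\Big|=O(\rho^2),\qquad
\frac{qd}{\Delta^2}\sum_{i,j}G_{ij}\tau(R_iR_j)=\|R'\Gamma R'\|^2=O(\rho^2).$$

Substitution in (4.9) proves (b). ∎

Let $H(G,\Lambda)$ be the target (4.1) with $A=A_G$. It is rational and can be computed in time polynomial in $\nu$, $\log\Delta$ and $\Lambda$. Its $d$-fold repetition again has the form (4.1), with data $Nd$, $K_N\otimes I_d$ and $A_G\otimes I_d$. The two propositions therefore combine as follows.

**Corollary 4.1.** *There is an absolute integer constant $C_0$ such that, for $H=H(G,\Lambda)$ and every $d\ge1$,*

$$\delta_d(G)=0\ \Longrightarrow\ \hat C(H^{(d)})=\beta(H^{(d)}),$$

$$\delta_d(G)>C_0\Delta^2/\sqrt\Lambda\ \Longrightarrow\ \hat C(H^{(d)})\ge(1+\Lambda^{-6})\beta(H^{(d)}).$$

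*Proof of Theorem 4.1:* We use a standard consequence of the PCP theorem [15] and the bounded occurrence reduction of [16]. There are constants $\Delta$ and $\gamma>0$ such that, for graphs $G_0$ with $3k$ vertices and degree at most $\Delta$, it is NP-hard to distinguish independence number $k$ from independence number at most $(1-\gamma)k$.

Add $k$ isolated vertices to $G_0$ to obtain $G$, so that $\nu=4k$. In the first case $\delta_1(G)=0$.

In general, a minimizer of (4.9) for $d=1$ is a set of vertices. Remove the added vertices from it, and remove one endpoint of each edge that it spans. What remains is an independent set of $G_0$ of size at least $k-\nu\delta_1(G)$. In the second case, therefore, $\delta_1(G)\ge\gamma/4$.

Fix $\Lambda$ with $C_0\Delta^2/\sqrt\Lambda<\gamma/4$, put $\epsilon_0=\Lambda^{-6}$, and apply Corollary 4.1 with $d=1$. By (4.2), $\beta(H)$ is a rational number computable in polynomial time. An approximation of $\hat C(H)$ within a factor smaller than $1+\epsilon_0$ would thus decide between the two cases. ∎

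## V. COST OF REPEATED TARGETS

A problem that is hard for individual instances may still have a simple limit under repetition. Appendix B shows that

$$\hat C_\infty(H)=\lim_{d\to\infty}\frac{\hat C(H^{(d)})}{d}$$

exists for every target of $\Sigma$. The singular value bound has an explicit limit. Each singular value of $H_1$ occurs $d$ times in $H_1\otimes I_d$, so

$$\beta_\infty(H)=\lim_{d\to\infty}\frac{\beta(H^{(d)})}{d}=\frac2{\sqrt{mn}}\Big(\sum_k\frac{2k-1}{8}\sigma_k(H_1)+\|H_2\|_1\Big). \tag{5.1}$$

By Proposition 3.1, $\beta_\infty\le\hat C_\infty\le2\beta_\infty$.

**Theorem 5.1.** *For the system $\Sigma$, there is no algorithm that, given a square rational target $H$ and a rational $\epsilon>0$, returns a number within $\epsilon$ of $\hat C_\infty(H)$.*

We use MIP\* = RE [9] in the following form. From a Turing machine one can compute a finite question set $\mathcal X$, a finite answer set $\mathcal Y$ with $|\mathcal Y|\ge2$, a probability distribution $\mu$ on $\mathcal X^2$, and a set of *losing* tuples $(x,a,y,b)$, each with $\mu(x,y)>0$, such that:

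(i) If the machine halts, there are complex projections $R_{xa}$ of a common finite order with $\sum_aR_{xa}=I$ for every $x$, and $R_{xa}R_{yb}=0$ for every losing tuple.

(ii) If it does not halt, then all real positive semidefinite matrices $M_{xa}$ of a common order with $\sum_aM_{xa}=I$ satisfy

$$\sum_{\text{losing}}\mu(x,y)\,\tau(M_{xa}M_{yb})\ge\tfrac12 .$$

Statement (i) is the existence of a perfect synchronous strategy. Statement (ii) is the soundness bound applied to maximally entangled states.

*Proof of Theorem 5.1:* Following [10], form a graph on $\mathcal X\times\mathcal Y$. Join $(x,a)$ to $(x,a')$ whenever $a\ne a'$, and join $(x,a)$ to $(y,b)$ for each losing tuple. Put $k=|\mathcal X|$ and add $k(|\mathcal Y|-2)$ isolated vertices. In the resulting graph $G$, the number $\nu/2$ equals $k$ plus the number of added vertices.

Suppose the machine halts. Write the projections in (i) as real matrices of twice the order, say $d_0$, and assign $I$ to each added vertex. This shows $\delta_{d_0}(G)=0$. Tensoring with identities gives $\delta_d(G)=0$ for all multiples $d$ of $d_0$.

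Suppose it does not halt. Fix $d$, take minimizers in (4.9), and put $\xi=\nu\delta_d(G)$ and $T_x=\sum_aR_{xa}$. Each added vertex contributes at most one to $\sum_i\tau(R_i)$, so

$$\sum_x\tau\big((I-T_x)^2\big)=k-\sum_x\tau(T_x)+\sum_x\sum_{a\ne a'}\tau(R_{xa}R_{xa'})\le\xi .$$

Define $N_x=\max(T_x,1)^{-1/2}$ by the functional calculus, and put $M_{xa}=N_xR_{xa}N_x$. For one answer to each question, add $\max(I-T_x,0)$ to $M_{xa}$. These matrices are positive semidefinite and sum to $I$ over $a$.

In the norm $\|\cdot\|/\sqrt d$, both $I-N_x$ and $\max(I-T_x,0)$ are bounded by $I-T_x$, and hence by $\sqrt\xi$. So $M_{xa}$ is within $3\sqrt\xi$ of $R_{xa}$ in this norm. The Cauchy-Schwarz inequality gives

$$\tau(M_{xa}M_{yb})\le\tau(R_{xa}R_{yb})+6\sqrt\xi .$$

By (ii), $1/2\le\xi+6|\mathcal Y|^2\sqrt\xi$. It follows that, for every $d$,

$$\delta_d(G)\ge\delta_*:=\frac1{196\,\nu\,|\mathcal Y|^4}.$$

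Take $\Delta=\nu$, compute $\Lambda$ with $C_0\Delta^2/\sqrt\Lambda<\delta_*$, and let $H=H(G,\Lambda)$. By Corollary 4.1, $\hat C_\infty(H)=\beta_\infty(H)$ if the machine halts, and $\hat C_\infty(H)\ge(1+\Lambda^{-6})\beta_\infty(H)$ otherwise. For this target, (5.1) is a positive rational number that can be computed exactly. Knowing $\hat C_\infty(H)$ within $\Lambda^{-6}\beta_\infty(H)/3$ would therefore decide the halting problem. ∎

Unlike the gap in Theorem 4.1, the gap in this proof depends on the target.

## VI. GENERAL BILINEAR INPUT-OUTPUT MAPPINGS

Formula (1.1) takes the system as an argument. In that generality, not even an estimate like Proposition 3.1 can be computed efficiently unless P = NP. Let $\mathcal L$ have dimension $n$, and represent the two outputs by matrices $F_1,F_2$ in an orthonormal basis. A protocol is then a pair $U,V$ with $UF_sV^T=H_s$ for $s=1,2$.

**Theorem 6.1.** *Fix $\epsilon>0$. Given $n$-by-$n$ integer matrices $F_1,F_2,H_1,H_2$ of total bit length $\ell$, it is NP-hard to approximate $\hat C(H)$ within a factor $2^{\ell^{1-\epsilon}}$. This holds even if $F_1=H_1=I$ and both $F_2$ and $H_2$ have eigenvalues $1,\dots,n$, so that the target is realizable.*

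*Proof:* We reduce from Exact Cover [17]: given a zero-one matrix $C$ with $\nu$ columns, decide whether $C\xi=\mathbf 1$ has a solution $\xi\in\{0,1\}^\nu$.

Let $\theta=(e,x_1,\dots,x_\nu,y_1,\dots,y_\nu)$ have nonzero entries, and consider the equations

$$x_i+y_i-3e=0,\qquad\sum_iC_{ji}(x_i-e)-e=0,\qquad\frac2{x_i}+\frac2{y_i}-\frac3e=0. \tag{6.1}$$

Write the first two families as $\Phi\theta=0$ and the third as $\Phi'\theta^{-1}=0$, with the inverse taken entrywise. An exact cover gives the solution $e=1$, $x_i=1+\xi_i$, $y_i=2-\xi_i$.

Conversely, suppose all entries of $\theta$ and $\theta^{-1}$ are at most $R$ in absolute value, and all residuals in (6.1) are at most $R/M$. Rescale $\theta$ so that $e=1$. The residuals are then at most $\zeta=R^2/M$. For small $\zeta$, the first and third equations give $x_i+y_i=3+O(\zeta)$ and $x_iy_i=2+O(\zeta)$. So $x_i$ is within $O(\zeta)$ of $1$ or $2$. If $\zeta\le c/\nu$ for a suitable absolute $c>0$, rounding $x_i-1$ gives an exact cover. Hence

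$$R^2>cM/\nu\quad\text{if there is no exact cover.} \tag{6.2}$$

Let $M\ge2$ be an integer. Use five disjoint groups of indices, $n$ in all: a group $O$ for the entries of $\theta$, groups $T,T'$ for the rows of $\Phi,\Phi'$, and two single indices $s,s'$. Define four matrices of order $n$, each with one nonzero block:

$$a_{T,O}=M\Phi,\qquad a'_{T',O}=M\Phi',\qquad b_{O,s}=M\mathbf 1,\qquad b'_{O,s'}=M\mathbf 1 .$$

Put $P=(I+a)(I-b)$ and $Q=(I+a')(I-b')$. Then $P^{-1}=I+b-a$ and $Q^{-1}=I+b'-a'$. With $D_0=\operatorname{diag}(1,\dots,n)$, take

$$F_1=H_1=I,\qquad F_2=QD_0Q^{-1},\qquad H_2=PD_0P^{-1}.$$

The constraints say that $V^T=U^{-1}$ and that $P^{-1}UQ$ commutes with $D_0$. The protocols are thus given by invertible diagonal matrices $D$ through

$$U=PDQ^{-1}=D+aD-bD-abD+Db'-Da'+aDb'. \tag{6.3}$$

The seven terms occupy disjoint blocks. The formula for $U^{-1}$ is obtained by exchanging primed and unprimed letters and replacing $D$ with $D^{-1}$. Let $\theta$ be the diagonal of $D$ on $O$.

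If there is an exact cover, let $\theta$ be the corresponding solution of (6.1). Take $D_{ss}=1/M$, $D_{s's'}=M$, and all other diagonal entries equal to one. Then $aDb'=a'D^{-1}b=0$, and every entry of $U$ and $U^{-1}$ is $O(nM)$. Thus $\hat C(H)=O(n^3M^2)$.

If there is none, take any protocol, and let $MR$ be the largest absolute value of an entry of $U$ or $U^{-1}$. By (6.3), the vectors $M\theta$, $M\theta^{-1}$, $M^2\Phi\theta$ and $M^2\Phi'\theta^{-1}$ all occur as blocks. So (6.2) applies, and the protocol costs at least $M^2R^2/n\ge cM^3/n^2$.

The two cases differ by a factor of order at least $M/n^5$. Take $M=2^{n^k}$ with $k$ a fixed integer such that $(k+2)(1-\epsilon)<k$. Then $\ell=O(n^{k+2})$, and the factor exceeds $2^{\ell^{1-\epsilon}}$ for all large $n$. ∎

## VII. CONCLUSION

Unless P = NP, the singular value formula of [3] has no efficiently computable extension from one output to two. For the fixed system (3.1), singular values still give the cost of distributed action within a factor of two. Beyond some constant accuracy the problem is NP-hard, and its limit under repetition is uncomputable. The cost under complete information is elementary for this system, so the energy saved by communication is also NP-hard to compute.

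The constant $\epsilon_0$ obtained here is very small, and the best factor achievable in polynomial time remains unknown. The proofs for $\Sigma$ use its three distinct gains, and they do not settle whether a time-invariant bilinear system exhibits the same behavior.

## APPENDIX A

We prove Lemma 4.1 by choosing the functions one at a time. Suppose $c_1,\dots,c_{i-1}$ have been chosen, and let $c_i$ be uniformly random. The condition for $(j,i,g)$ is the same as that for $(i,j,g^{-1})$, so there are at most $\nu q$ new conditions, all with $j\le i$.

If $j<i$, the $q$ events $c_i(\omega)\ne c_j(\omega g)$ are independent and have probability $1/2$. If $j=i$ and $g\ne1$, the permutation $\omega\mapsto\omega g$ has no fixed point. Its cycles then contain at least $q/3$ disjoint pairs $\{\omega,\omega g\}$, which again give independent events of probability $1/2$.

In either case, Hoeffding's inequality for $q/3$ such events bounds the probability of fewer than $q/12$ disagreements by $e^{-q/24}$. Since $\nu qe^{-q/24}<1$, some $c_i$ meets all the conditions. It can be found by examining all $2^q=\nu^{O(1)}$ candidates. ∎

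## APPENDIX B

We prove that $\hat C_\infty(H)$ exists. Let $E(d)$ be the infimum of the total energy for $H^{(d)}$. By (2.1), it suffices to show that $E(d)/d^2$ converges.

Take a protocol for $H^{(d_0)}$ and make $l$ copies of it. In the first two stages of copy $c$, where $1\le c\le l$, move frequency $k$ to $k'=(k-1)l+c$. Multiply the coefficients at that frequency by $\sqrt\lambda$, where $\lambda=k'/k\le l$. This preserves the first output within each copy, and different copies use disjoint frequencies.

In stage three, multiply the original coefficients by $\sqrt l$. For each stage two column of $U$ and $V$, also add a stage three column equal to $\sqrt{l-\lambda}$ times the original column. Stage three has infinitely many equivalent modes, so all of these columns, in all copies, can be given distinct modes.

In each copy, the second output and $E_2$ are multiplied by $l$, and $E_1$ by at most $l$. Outputs between different copies vanish. Hence $E(ld_0)\le l^2E(d_0)$.

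For arbitrary $d$, put $l=\lceil d/d_0\rceil$ and discard the surplus labels. The second output is now $ld_0\,H_2\otimes I_d$. It can be corrected to $d\,H_2\otimes I_d$ on further modes of stage three, with total energy at most $d_0d\,\|H_2\|_1$. Therefore

$$\limsup_{d\to\infty}\frac{E(d)}{d^2}\le\frac{E(d_0)}{d_0^2}$$

for every $d_0$, and the sequence converges to its infimum. ∎
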